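# The Price of Local Penalties in Stochastic Scheduling on a Fixed Number of Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalized perfect information bounds are easiest to analyze when the penalty is *local*, meaning that it charges each action separately and ignores the state of the system. We ask how much this restriction can cost. We consider non-preemptive scheduling of $n$ jobs on $m$ identical machines to minimize expected weighted completion time, with independent processing times that have finite means but are otherwise arbitrary. A local penalty charges each job a function of its own start time and processing time. On one machine such penalties are known to be exact. For every fixed $m\ge2$, we show that the worst-case ratio of the optimal cost to the best bound from a local penalty is

$$\Theta\big((\log n)^{1/m}(\log\log n)^{m-1-1/m}\big),$$

with constants depending on $m$. On two machines this ratio is $\Theta(\sqrt{\log n\log\log n})$, and we show that a bound using the state does exponentially better. It yields a two-machine policy within a factor $O(\log\log n)$ of optimal, which runs in polynomial time when the distributions have explicitly given finite supports.

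*Subject classifications:* Dynamic programming, information relaxation duality, stochastic scheduling, approximation algorithms.

## 1 Introduction

To prove that a policy for a stochastic dynamic program is good, one needs a bound on the optimal cost. Information relaxation duality (Brown, Smith and Sun, 2010) supplies such bounds: a clairvoyant sees all uncertainties in advance but pays a penalty for using them. An ideal penalty closes the gap, but it is built from the optimal value function. Analytical work therefore relies on simpler penalties.

Balseiro and Brown (2016) obtain guarantees for three problems in this way. They observe that all of their penalties are local, in that each action is charged in isolation, and they suggest that other problems may require penalties that depend on the state. This raises a question about their own examples. How far from the optimal cost can the *best* local penalty be?

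We answer this question for their first example, stochastic scheduling on identical machines with independent processing times. Their penalty is linear in each job's start time and processing time. It is exact on one machine, but we will see that all linear penalties can be off by a factor $\Omega(\sqrt n)$ on two. We allow arbitrary functions of these two quantities and obtain the following results.

(i) *The gap of local penalties.* For fixed $m\ge2$, the worst-case ratio has order exactly $(\log n)^{1/m}(\log\log n)^{m-1-1/m}$. The upper bound uses two explicit penalties and assumes only finite means. The lower bound holds with unit weights. It also covers charges that depend on the other jobs' processing times, provided they are dual feasible conditionally on those times.

(ii) *Using the state on two machines.* For $m=2$, a bound that tracks pairs of jobs and the weight of the waiting jobs leads to an $O(\log\log n)$-approximate policy, for arbitrary weights and distributions with finite means. By (i), no local penalty can certify this guarantee on all instances.

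Section 1.1 discusses related work. Section 2 sets up the problem and the penalties, Section 3 determines the gap, and Section 4 treats two machines. Section 5 concludes, and Appendix A contains the proofs.

### 1.1 Literature review

We first discuss restricted penalties. Ye, Zhu and Zhou (2014) compare information relaxations with Lagrangian relaxations of weakly coupled problems. Brown and Smith (2013) use relaxations in which each part of a system knows the outcomes of the other parts. Catalán and Canut-de-Bon (2026) study a hierarchy of penalties for scheduling with uncertain rewards, the simplest of which dualizes the requirement that a start time ignore the item's own signal and those of its successors. They give exactness conditions and separating examples in a model where uncertainty does not affect feasibility. We know of no earlier determination of the worst-case gap of local penalties with random processing times.

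In stochastic scheduling, the independence of a job's start time and processing time underlies the relaxations of Möhring, Schulz and Uetz (1999) and Skutella, Sviridenko and Uetz (2016). The resulting guarantees grow with the largest squared coefficient of variation $\Delta$. Von Aspern, Schulz and Vairo (2026) improve the dependence to $O(\sqrt\Delta)$ and describe distribution-independent guarantees for weighted jobs as a major open question.

For unit weights, Im, Moseley and Pruhs (2015) obtain the ratio $O(\log^2n+m\log n)$, which is the best published guarantee we know for arbitrary distributions on two machines. More is known for unit-weight Bernoulli jobs (Gupta, Moseley and Zhou, 2023; Antoniadis et al., 2025). For these, Hwang (2026) gives a quasi-polynomial approximation scheme and a polynomial-time $m$-approximation. He also shows that fixed job orders can lose a factor $\Omega(\log n)$ on two machines.

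Several ingredients below have precedents. Moving a job's weight onto its long realizations is the idea of Balseiro and Brown. Truncated means are used by Dean, Goemans and Vondrák (2008). Im et al. and Gupta et al. measure progress at geometrically decreasing numbers of remaining jobs. Hwang's example balances many sizes so that each causes the same delay, and our instance uses an $m$-machine version of this normalization. Our two-machine policy adapts the smallest-last ordering of Matula and Beck (1983).

## 2 Stochastic scheduling with local penalties

Job $j\in\mathcal N=\{1,\dots,n\}$ has weight $w_j>0$ and random processing time, or *size*, $p_j\ge0$. Sizes are independent, with means $0<\mu_j<\infty$. We write $w(Q)=\sum_{j\in Q}w_j$.

A schedule gives each job a machine and a start time $S_j\ge0$, and jobs on the same machine run one after another. Idle time is allowed. A job of size zero also needs a machine that is not in the middle of another job.

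A policy learns sizes only by running jobs, and it may randomize or idle. Starts at the same instant are made in sequence, and a job of size zero is seen to finish at once. Let $J^*$ be the infimum of $\mathbb E\sum_jw_j(S_j+p_j)$ over policies. The *waiting weight* is the total weight of the jobs not yet started. Its integral over time equals $\sum_jw_jS_j$.

### 2.1 Penalized perfect information bound

A *local penalty* is a family of Borel functions $\phi_j(s,p)$ such that

$$\mathbb E\,\phi_j(s,p_j)\le0\qquad\text{for all }j\text{ and }s\ge0. \tag{1}$$

For integrability, we also require $\phi_j(s,p)\ge-C(1+s)(1+p)$ for some $C$. Define

$$J^{\mathrm P}_\phi=\mathbb E\inf_{S}\sum_j\big[w_j(S_j+p_j)+\phi_j(S_j,p_j)\big],\qquad J^{\mathrm{loc}}=\sup_\phi J^{\mathrm P}_\phi,$$

where the infimum is over schedules feasible for the realized sizes.

Under any policy, $S_j$ is independent of $p_j$, so the expected penalty is at most zero. Hence $J^{\mathrm{loc}}\le J^*$. We study

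$$\Gamma_m(n)=\sup\,J^*/J^{\mathrm{loc}},$$

where the supremum is over instances with $n$ jobs and $m$ machines.

### 2.2 Linear penalties

Balseiro and Brown use $\phi_j(s,p)=z_j(p-\mu_j)s$. Their choice $z_j=w_j/\mu_j$ shows that $\Gamma_1(n)=1$.

With two machines, no choice of $z$ need work well. Take unit weights, and let each size equal $1$ with probability $1/n$, equal $n^2$ with probability $n^{-5/2}$, and equal $0$ otherwise. The mean $\mu$ has order $n^{-1/2}$. Under any policy, two of the first $\lfloor n/2\rfloor$ jobs started have positive size with probability bounded away from zero. Thus $J^*=\Omega(n)$.

The penalized bound is $-\infty$ unless $1+z_j(p-\mu)\ge0$ on the support, in which case this coefficient is at most $2+p/\mu$. The clairvoyant can start all zero jobs at time zero and put one job of size $n^2$ on the first machine. The second machine runs the unit jobs and then the rest. This gives $\mathbb ES_j=O(1/n)$ and $\mathbb E[p_jS_j]=O(1/n)$, so every linear penalty yields a bound of $O(\sqrt n)$.

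### 2.3 Two local penalties

The mean in this example says little about the sizes that cause congestion. We therefore treat each time scale separately.

From now on $m\ge2$ is fixed and $n$ is sufficiently large. The symbol $\lesssim$ hides constants that depend only on $m$. The variables $T,u,v,x,y$ range over the integer powers of two, and we call $T$ a *scale*. Given functions $X^T\ge0$, let

$$\phi_j(s,p)=w_j\Bigg(\sum_{T\le s}\frac T2\,\frac{X^T(p)}{\mathbb EX^T(p_j)}-s\Bigg), \tag{2}$$

omitting terms with zero denominator. This satisfies (1) because $\sum_{T\le s}T/2\le s$.

The *volume penalty* takes $X^T(p)=\min\{p,T\}/T$. Order the jobs by decreasing $w_j/\mathbb E\min\{p_j,T\}$. Call a job *late at $T$* if the jobs strictly ahead of it satisfy $\sum_i\mathbb E\min\{p_i,T\}\ge2mT$. Let $b_j$ be the maximum of $\mu_j$ and the scales at which $j$ is late.

The *counting penalty* takes $X^T(p)=\mathbf 1\{p\ge T\}$. Put $q_j(T)=\mathbb P(p_j\ge T)$, and call $j$ *active at $T$* if $b_j<T$ and $q_j(T)>0$. An active job belongs to the *class* $y=y_T(j)$ for which $y/2<q_j(T)/w_j\le y$. Let $w_{T,y}$ be the weight of class $y$, and define

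$$\bar w_{T,y}=\sum_{y'\ge y}w_{T,y'},\qquad \Lambda=\sum_TT\sum_yy^m\,\bar w_{T,y}^{\,m+1}.$$

**Proposition 2.1.** *For every scale $T$,*

$$T\sum_{j:\,b_j<T}q_j(T)\le\sum_{j:\,b_j<T}\mathbb E\min\{p_j,T\}\le(2m+1)T. \tag{3}$$

*Moreover, $\sum_jw_jb_j+\Lambda\lesssim J^{\mathrm{loc}}$.*

## 3 Performance analysis

Let $f_m(n)=(\log n)^{1/m}(\log\log n)^{m-1-1/m}$. Our main result is that $\Gamma_m(n)=\Theta(f_m(n))$.

**Proposition 3.1.** *Fix $m\ge2$ and let $n$ be sufficiently large.*

*(i)* ***Performance guarantee.*** *Every instance has a non-idling policy with expected cost $\lesssim f_m(n)\,J^{\mathrm{loc}}$.*

*(ii)* ***Tightness.*** *There is an instance with unit weights and finite supports, together with a feasible schedule for every sample path, such that each $S_j$ depends only on $(p_i)_{i\ne j}$ and*

$$J^{\mathrm{loc}}\le\mathbb E\sum_j(S_j+p_j)\lesssim J^*/f_m(n).$$

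Part (ii) also bounds every penalty of the form $\sum_j\phi_j(S_j,p_1,\dots,p_n)$ whose terms have nonpositive mean given $(p_i)_{i\ne j}$ for each fixed start time. Enlarging the class in this way therefore leaves the order of the gap unchanged.

The idea behind (i) is that long delays occur when $m$ long jobs occupy all the machines. For each possible first job, the policy forbids the costliest combinations of $m-1$ companions until little weight is waiting. Only $O(\log n)$ scales matter at a time, and combining them costs a factor $(\log n)^{1/m}$. Within a scale, only $O(\log\log n)$ groups of classes matter. A convolution inequality over these groups gives the second factor.

In the instance for (ii), there are $L=\Theta(\log n)$ positive sizes, and each job has a heavy-tailed propensity for each size. For a typical set of $m$ jobs, the product of their propensities reaches $(L\log^{m-1}L)^{1+1/m}$ at some size. No policy can avoid enough of these sets. The clairvoyant sees which sizes the other jobs actually have, and essentially delays a job only if it is at least as prone to those sizes as they are. This costs only $L\log L$.

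## 4 Using the state on two machines

Proposition 3.1 limits a method of proof. The next result shows that efficient policies can go well beyond this limit.

**Proposition 4.1.** *For $m=2$, every instance has an explicit non-idling policy with expected cost $O(\log\log n)\,J^*$. The policy runs in polynomial time when the weights are rational and the distributions are given as finite lists of rational values and probabilities.*

The bound behind this result uses a fact that local penalties miss. While job $i$ runs, a policy can save only a limited weight of jobs for last, and it must choose them without knowing when $i$ will finish. One choice must therefore serve all scales. The clairvoyant of Proposition 3.1(ii) makes a different choice for each scale.

We express this constraint as a linear program for each level of the waiting weight. Its solution gives a sparse graph of pairs that should not run together. The policy then starts a job that has few waiting neighbors in all of these graphs.

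## 5 Conclusion

On a fixed number $m\ge2$ of identical machines, local penalties lose an unbounded but sublogarithmic factor in the worst case. The two penalties in (2) attain the best possible order. On two machines, a modest use of the state gives a guarantee that no local penalty can establish.

Our constants are large, and we have not determined the gap when $m$ grows with $n$. We also do not know whether the factor $\log\log n$ in Proposition 4.1 is necessary for polynomial-time policies.

## A Proofs

Throughout, $\gamma=m/(m+1)$.

### A.1 Proof of Proposition 2.1

Jobs with $b_j<T$ are not late at $T$, and the truncated means of the jobs that are not late sum to at most $(2m+1)T$. This gives (3).

At a given scale, write $X_j=X^T(p_j)$ and $r_j=w_j/\mathbb EX_j$. Under (2), the penalized cost is

$$\sum_jw_jp_j+\sum_T\frac T2\,Y_T,\qquad Y_T=\sum_jr_jX_j\mathbf 1\{S_j\ge T\}.$$

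**Step 1: Volume.** A job started before $T$ completes its first $\min\{p_j,T\}$ units of work by time $2T$. Hence $\sum_jX_j\mathbf 1\{S_j<T\}\le2m$. If some job is late, let $r$ be the ratio of the last job that is not late. Then

$$Y_T\ge\sum_j\min\{r_j,r\}X_j-2mr.$$

The jobs that are not late have $\sum\mathbb EX_j\ge2m$, so the right side has expectation at least the weight of the late jobs. Summing over $T$ gives $\sum_jw_jb_j\le2J^{\mathrm{loc}}$.

**Step 2: Counting.** Call a job *long* if $p_j\ge T$. At most $m$ long jobs start before $T$. Order the jobs with $q_j(T)>0$ by decreasing $r_j$. Let $h_j(T)$ be the probability that at least $m$ jobs ahead of $j$ are long, with $h_j(T)=0$ if $q_j(T)=0$.

The quantity $Y_T$ is at least the sum of $r_j$ over all long jobs except the first $m$. By independence, this sum has expectation $\sum_jw_jh_j(T)$. Therefore

$$\sum_TT\sum_jw_jh_j(T)\le2J^{\mathrm{loc}}. \tag{4}$$

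**Step 3: Classes.** Let $Q$ be class $y$ at scale $T$. Let $\hat w$ be its largest weight, and let $e$ be the elementary symmetric polynomial of degree $m+1$ in its weights. Expanding the power gives

$$w(Q)^{m+1}\le(m+1)!\,e+\tbinom{m+1}2\hat w\,w(Q)^m,$$

and hence $w(Q)^{m+1}\lesssim e+\hat w^{m+1}$.

Let $N_j$ count the long jobs of $Q$ ahead of $j$. Since $yw_i\le2q_i(T)\le2\mu_i/T$ on $Q$,

$$y^mw(Q)^{m+1}\lesssim\sum_{j\in Q}w_j\Big(\mathbb E\tbinom{N_j}m+(\mu_j/T)^m\Big).$$

Revealing these jobs until the $m$th long one appears, and using (3), we obtain

$$\mathbb E\tbinom{N_j}m\le\mathbb P(N_j\ge m)\,\mathbb E\,2^{m+N_j}\le2^m\exp(2m+1)\,h_j(T).$$

Also, $\sum_{T>\mu_j}T(\mu_j/T)^m\le2\mu_j$. Together with (4), this shows that $\sum_TT\sum_yy^mw_{T,y}^{m+1}\lesssim J^{\mathrm{loc}}$.

Finally, $y^\gamma\bar w_{T,y}=\sum_{y'\ge y}(y/y')^\gamma\,y'^{\gamma}w_{T,y'}$. By the triangle inequality in $\ell^{m+1}$, replacing $w_{T,y}$ by $\bar w_{T,y}$ costs a constant factor. □

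### A.2 A bound on the cost of a policy

This subsection is used in the proofs of Propositions 3.1(i) and 4.1.

**Levels and cells.** A *level* is a power of two $u<w(\mathcal N)$. Let $\theta_u$ be the least $\theta$ with $w\{j:b_j>\theta\}\le u$, and let $T_u$ be the least scale exceeding $\theta_u$. Integrating the quantile function of $b$ gives

$$\sum_uuT_u\le4\sum_jw_jb_j. \tag{5}$$

Let $\nu$ be the least power of two with $\nu\ge n^2$. Let $L=\Theta(\log n)$ be the least power of two with $L\ge2\log_2\nu+1$. For a level $u$, choose the integer $g$ and the integer power $U$ of $L$ such that

$$\nu^g\le T_u<\nu^{g+1},\qquad U\le u<LU.$$

Levels with the same $(g,U)$ form a *cell*. The cell's *window* $\mathcal K$ consists of the scales in $[\nu^g,\nu^{g+2}]$. It has at most $L$ elements and contains all scales in $[T_u,n^2T_u]$. Each scale belongs to the windows of at most three values of $g$.

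Within a cell, call a class $y$ at scale $T\in\mathcal K$, and each of its jobs,

- *top* if $\bar w_{T,y}\le U/L$,
- *core* if $U/L<\bar w_{T,y}\le UL^{4m}$,
- *bulk* otherwise.

Let $A_u$ be the set of jobs with $b_j\le\theta_u$ that are not top at any scale of the window. Then $w(\mathcal N\setminus A_u)\le2u$. For an $m$-tuple $I$ of jobs, define

$$K_u(I)=\sum_{T\in\mathcal K:\ I\text{ is all core at }T}T\prod_{i\in I}q_i(T).$$

**Ranges.** Let *range $v$* at scale $T$ consist of those $y$ with $v<\bar w_{T,y}\le2v$. Let $\Lambda_T(v)$ be the sum of $y^m\bar w_{T,y}^{m+1}$ over this range, so that $\Lambda=\sum_TT\sum_v\Lambda_T(v)$. Geometric sums over a range are dominated by its largest $y$. Hence

$$\sum_{y\in\text{range }v}y\,\bar w_{T,y}\lesssim\Big(\frac{\Lambda_T(v)}v\Big)^{1/m},\qquad\sum_{y\in\text{range }v}y^\gamma\bar w_{T,y}\lesssim\Lambda_T(v)^{1/(m+1)}. \tag{6}$$

**Lemma A.1.** *Let $\rho\ge1$. For each level $u$, let $\mathcal A_u$ be a fixed family of ordered $m$-tuples of distinct jobs in $A_u$. Consider a non-idling policy. Suppose that, for almost every time at which the waiting weight exceeds $\rho u$, the running jobs in order of start form a tuple in $\mathcal A_u$. Then the expected cost is*

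$$\lesssim\rho\Big(J^{\mathrm{loc}}+\sum_uu\sum_{I\in\mathcal A_u}K_u(I)\Big).$$

*Proof.* Let $H_u$ be the length of time during which the waiting weight exceeds $\rho u$. Then $\sum_jw_jS_j\le\rho\sum_uuH_u$.

Charge each such time to a running job of size below $T_u$ if there is one, and otherwise to the running tuple. A tuple $I$ runs together for at most $\min_{i\in I}p_i$. By (3) and independence,

$$\mathbb EH_u\le(2m+1)T_u+2\sum_{T\ge T_u}T\sum_{I\in\mathcal A_u}\prod_{i\in I}q_i(T).$$

For $T>n^2T_u$, the inner sum is at most $(nT_u/T)^m\le(nT_u/T)^2$. These scales contribute $\lesssim T_u$. They and the first term are covered by (5) and Proposition 2.1.

The remaining scales lie in the window. At each of them, every job of $A_u$ with $q_i(T)>0$ is core or bulk. Tuples that are all core are counted by $K_u$.

It remains to bound the tuples with a bulk member. Put

$$Z_{T,U}=\sum_{v\ge U/L}\Lambda_T(v)\Big(\frac U{Lv}\Big)^{1/2}.$$

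By (6), the probabilities $q_i(T)$ of the jobs in a range $v\ge U/L$ sum to

$$\lesssim(LZ_{T,U}/U)^{1/m}\,\big(U/(Lv)\big)^{1/(2m)}.$$

Their sum over core and bulk jobs is therefore $\lesssim(LZ_{T,U}/U)^{1/m}$. Over bulk jobs alone, the bound has an extra factor $L^{-2}$. Thus $\sum\prod_iq_i(T)\lesssim Z_{T,U}/(LU)$ over tuples with a bulk member.

The levels of a cell sum to at most $LU$, each pair $(T,U)$ occurs in at most three cells, and $\sum_UZ_{T,U}\lesssim\sum_v\Lambda_T(v)$. These tuples therefore contribute $\lesssim\Lambda\lesssim J^{\mathrm{loc}}$ to $\sum_uu\,\mathbb EH_u$. Adding $\sum_jw_j\mu_j\le J^{\mathrm{loc}}$ completes the proof. □

### A.3 Proof of Proposition 3.1(i)

Steps 1–4 concern a single cell, in which we choose tuples to forbid and bound the cost of the others. Step 5 constructs the policy. The *product weight* of a tuple is the product of its jobs' weights.

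**Step 1: Forbidden tuples.** Fix a job $i$. Consider the pairs $(T,I)$ in which $T\in\mathcal K$, $I$ is an $(m-1)$-tuple with repetitions allowed, and $i$ and all members of $I$ are core at $T$. Give such a pair the *value*

$$x=T\,y_T(i)\prod_{l\in I}y_T(l).$$

It contributes at most $x\,w_i\prod_{l\in I}w_l$ to $K_u(i,I)$. Let $M_i(x)$ be the sum of $\prod_{l\in I}w_l$ over pairs of value $x$, and put $\bar M_i(x)=\sum_{x'\ge x}M_i(x')$.

Let $\mathcal F_{u,i}$ consist of the tuples $I$ that occur in a pair whose value satisfies $\bar M_i(x)<u^{m-1}$. Their total product weight is less than $u^{m-1}$. Summing over levels $u\le v$ of the cell gives

$$\sum_{u\le v}u\sum_{I\notin\mathcal F_{u,i}}K_u(i,I)\le2w_ig_i(v),\qquad g_i(v):=\sum_xxM_i(x)\min\big\{v,\bar M_i(x)^{1/(m-1)}\big\}.$$

**Step 2: Ordering the first jobs.** List all jobs greedily. When the unlisted jobs have weight in $(v,2v]$, list next one that minimizes $g_i(v)$. Let $W_i$ be the weight of $i$ and the jobs after it, and define the power of two $v_i$ by $v_i<W_i\le2v_i$.

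The set $R_u=\{i:W_i\le u\}$ has weight at most $u$, and $i\notin R_u$ exactly when $u\le v_i$. For each $v$ that occurs, let $G_v=\max\{g_i(v):v_i=v\}$. The jobs with $v_i=v$ weigh at most $2v$, so

$$\Sigma:=\sum_{u\in\text{cell}}u\sum_{i\notin R_u}\sum_{I\notin\mathcal F_{u,i}}K_u(i,I)\le4\sum_vvG_v. \tag{7}$$

Let $\pi_{lv}$ be the length of $(W_l-w_l,W_l]\cap(v/2,v]$. Then $\sum_l\pi_{lv}=v/2$ and $\sum_v\pi_{lv}\le w_l$. If $\pi_{lv}>0$, job $l$ was still unlisted when the job attaining $G_v$ was chosen. Hence $g_l(v)\ge G_v$ for every such $l$.

**Step 3: Bounding $G_v$.** We claim that

$$vG_v\lesssim\Phi_v^{1/\gamma},\qquad\Phi_v:=\sup_x\sum_l\pi_{lv}\,x^\gamma M_l(x). \tag{8}$$

If $\Phi_v=0$, then $G_v=0$. Otherwise define the real numbers

$$x_0=(\Phi_v/v^m)^{1/\gamma},\qquad\eta=\frac1{2m(m+1)},\qquad\omega(x)=\min\{x/x_0,\,x_0/x\}^\eta.$$

Since $\sum_x\omega(x)\lesssim1$, averaging gives a job $l$ with $\pi_{lv}>0$ and $\sum_x\omega(x)x^\gamma M_l(x)\lesssim\Phi_v/v$. For this job,

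$$M_l(x)\lesssim v^{m-1}(x/x_0)^{-\gamma}/\omega(x).$$

For $x\le x_0$, the corresponding term of $g_l(v)$ is $\lesssim x_0v^m(x/x_0)^{1-\gamma-\eta}$. The exponent is positive.

For $x>x_0$, we have $\bar M_l(x)\lesssim v^{m-1}(x/x_0)^{-\gamma+\eta}$. The term is then $\lesssim x_0v^m(x/x_0)^{1-(\gamma-\eta)m/(m-1)}$. This exponent is negative because $\gamma-(m-1)/m=2\eta$.

Thus $vG_v\le vg_l(v)\lesssim x_0v^{m+1}=\Phi_v^{1/\gamma}$, which proves (8).

**Step 4: Convolution.** For core classes $y$, put

$$a_T(y)=y^\gamma w_{T,y},\qquad a_{T,v}(y)=y^\gamma\sum_{l:\,y_T(l)=y}\pi_{lv},$$

and set both to zero for other $y$. Then $\sum_va_{T,v}\le a_T$. With convolution on the multiplicative group of powers of two,

$$\sum_l\pi_{lv}x^\gamma M_l(x)=\sum_{T\in\mathcal K}T^\gamma\big(a_{T,v}*a_T^{*(m-1)}\big)(x/T).$$

Since $\gamma+1/(m+1)=1$, the inequalities of Hölder and Young give

$$\Phi_v\le\sum_{T\in\mathcal K}T^\gamma\,\|a_{T,v}\|_{1/\gamma}\,\|a_T\|_{m+1}\,\|a_T\|_1^{m-2}.$$

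Raise this to the power $1/\gamma=1+1/m$ and sum over $v$. Using $|\mathcal K|\le L$ and $\sum_v\|a_{T,v}\|_{1/\gamma}^{1/\gamma}\le\|a_T\|_{1/\gamma}^{1/\gamma}$, we get

$$\sum_v\Phi_v^{1/\gamma}\le L^{1/m}\sum_{T\in\mathcal K}T\Big(\|a_T\|_{1/\gamma}\|a_T\|_{m+1}\|a_T\|_1^{m-2}\Big)^{1/\gamma}. \tag{9}$$

The core consists of $D=(4m+1)\log_2L$ ranges. Let $\Lambda_T^{\mathrm c}$ be the sum of $\Lambda_T(v)$ over them. By (6) and Hölder's inequality, for $1\le s\le m+1$,

$$\|a_T\|_s\lesssim D^{1/s-1/(m+1)}(\Lambda_T^{\mathrm c})^{1/(m+1)}.$$

Substituting into (9), the exponent of $D$ is $(m-1)/m+(m-2)=m-1-1/m$. Hence (7)–(9) yield

$$\Sigma\lesssim f_m(n)\sum_{T\in\mathcal K}T\Lambda_T^{\mathrm c}.$$

Each range at each scale is core in $O(m)$ cells. The sum of $\Sigma$ over all cells is therefore $\lesssim f_m(n)\Lambda\lesssim f_m(n)J^{\mathrm{loc}}$.

**Step 5: The policy.** For a level $u$ and a sequence $P=(i_1,\dots,i_r)$ with $1\le r\le m$, define

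$$F_u(P)=\sum_{i_{r+1},\dots,i_m}\mathbf 1\{(i_2,\dots,i_m)\in\mathcal F_{u,i_1}\}\prod_{s>r}w_{i_s}.$$

Call $P$ *safe* if $F_u(P)<u^{m-r}$. Every sequence of length one is safe, and a safe sequence of length $m$ has $(i_2,\dots,i_m)\notin\mathcal F_{u,i_1}$.

For safe $P$ with $r<m$, let $R_u(P)$ be the set of jobs $l$ for which $(P,l)$ is not safe. Since $F_u(P)=\sum_lw_lF_u(P,l)$, this set weighs less than $u$. For unsafe $P$, let $R_u(P)$ be empty. For the empty sequence, let $R_u(\emptyset)=R_u\cup(\mathcal N\setminus A_u)$, which weighs at most $3u$.

Set $\rho=3\cdot2^m$. Whenever a machine is free and the waiting weight is $W>0$, start a waiting job that lies outside $R_u(P)$ for all levels $u<W/\rho$ and all subsequences $P$ of the running jobs in order of start. The excluded weight is less than $2^{m-1}\cdot3\cdot2W/\rho=W$, so such a job exists.

Suppose the waiting weight exceeds $\rho u$ and $i_1,\dots,i_m$ are running, listed in order of start. Each $i_s$ was started subject to the level-$u$ exclusions while $i_1,\dots,i_{s-1}$ were running. Thus all these jobs lie in $A_u\setminus R_u$, and by induction the sequence is safe. Lemma A.1 and Step 4 now give the result. □

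### A.4 Proof of Proposition 3.1(ii)

We construct the instance, bound $J^*$ from below, and then describe and analyze the clairvoyant's schedule. The symbols $L$ and $D$ are redefined for this proof.

**Step 1: The instance.** Let $L=\lfloor(\log_2n)/(2m)\rfloor$ and $D=\lceil\log_2L\rceil$. For $j\in\mathcal N$ and $1\le k\le L$, draw independent integers $d_{jk}\in\{0,\dots,D\}$ with $\mathbb P(d_{jk}\ge d)=2^{-md}$ for $0\le d\le D$. Put

$$\xi_{jk}=2^{(m+1)d_{jk}},\qquad\bar\xi=2^{(m+1)D},\qquad\varepsilon=\bar\xi^{-(m+1)}.$$

Note that $\mathbb P(\xi_{jk}\ge t)\le t^{-\gamma}$ for all $t>0$. The array $\xi$ is part of the instance, and we fix a good realization at the end.

All weights are one. Job $j$ has size $2^{mk}$ with probability $\varepsilon\xi_{jk}2^{-k}/n$ for $1\le k\le L$, and size zero otherwise. The expected number $\lambda_k$ of jobs of size at least $2^{mk}$ satisfies $\lambda_k\le2\varepsilon\bar\xi\,2^{-k}$, so $\lambda_1\le1/2$. Since $1/\varepsilon$ is polylogarithmic in $n$, we also have $\mu_j\le2^{mL}/n\le\varepsilon^m$ for large $n$.

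**Step 2: Every policy is expensive.** By conditioning on its randomization, we may take the policy to be deterministic. Call an $m$-set $I$ *blocking* if at most $n/2$ jobs start before time $2^{mL}$ when the jobs of $I$ have size $2^{mL}$ and all others have size zero.

There are at least $\binom{\lfloor n/2\rfloor}m\ge4^{-m}\binom nm$ blocking sets. To see this, choose $m$ positions in $\{1,\dots,\lfloor n/2\rfloor\}$. Run the policy, giving the $t$th job started size $2^{mL}$ if $t$ is a chosen position and size zero otherwise. List the jobs started before time $2^{mL}$ in order of start, followed by the rest in index order. The jobs in the chosen positions form a blocking set. This set determines the list, and hence the positions.

Now suppose the jobs of a blocking set $I$ have size $2^{mk}$ and all others have size zero. The history before time $2^{mk}$ is unchanged, so at least $n/2$ jobs wait that long. These sample paths are distinct for distinct $(I,k)$, and the other jobs are all zero with probability at least $1/2$. The expected cost is therefore at least

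$$\frac n4\Big(\frac\varepsilon n\Big)^m\sum_{I\text{ blocking}}\sum_k\prod_{i\in I}\xi_{ik}. \tag{10}$$

Let $s$ be the largest integer with $2^{ms}\le c_0LD^{m-1}$, where $c_0>0$ is a small constant. For large $n$, we have $D/(2m)\le s\le D$. Call $I$ *rich* if $\sum_{i\in I}d_{ik}\ge s$ for some $k$. For each $k$,

$$\mathbb P\Big(\sum_{i\in I}d_{ik}=s\Big)\ge\binom{s+m-1}{m-1}2^{-ms-m}\gtrsim\frac1{c_0L}.$$

We can thus choose $c_0$, depending only on $m$, so that a given set fails to be rich with probability at most $4^{-m}/8$.

By Markov's inequality, with probability at least $3/4$ over $\xi$, at most $\frac12 4^{-m}\binom nm$ sets are not rich. In that case every policy has $\gtrsim n^m$ rich blocking sets, and (10) gives

$$J^*\gtrsim n\varepsilon^m2^{(m+1)s}\gtrsim n\varepsilon^m(LD^{m-1})^{1+1/m}. \tag{11}$$

**Step 3: The schedule.** Call a job *positive* if its realized size is positive. For job $j$, let $n_j$ be the number of other positive jobs, and let $t_j$ be the number of positive jobs with smaller index. Let $\sigma_j$ be the $m$th largest of the other jobs' sizes. We say that $j$ *defers* if it starts at

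$$(n_j+t_j+2)\,\sigma_j.$$

If $n_j\ne m$, job $j$ defers. If $n_j=m$, write the other positive sizes as $2^{mk_i}$ for $i\in I$, and put $k_0=\min_{i\in I}k_i$ and $\delta=\sum_{i\in I}(k_i-k_0)$. Job $j$ then defers if

$$\max_k\,\xi_{jk}2^{-|k-k_0|/2}\ge2^{-\delta}\max_{i\in I}\xi_{ik_i}, \tag{12}$$

and otherwise starts at time zero. In all cases $S_j$ depends only on the other sizes. By (1), $J^{\mathrm{loc}}$ is at most the expected cost of this schedule, provided that it is feasible.

**Step 4: Feasibility.** It suffices to check that at most $m$ positive jobs run at any time, and that at most $m-1$ are in mid-process when a zero job starts. Let $N$ be the number of positive jobs.

If $N\le m$, all positive jobs start at time zero. A zero job starts at time zero or, when $N=m$, possibly after the smallest positive job ends. The schedule is feasible.

Suppose $N\ge m+1$. Rank the jobs by size, and let $a\ge a'$ be the $m$th and $(m+1)$st largest sizes. Call the positive jobs other than the $m-1$ largest *small*. The $m$ largest jobs have $\sigma_j=a'$, and all others have $\sigma_j=a$. The multipliers $n_j+t_j+2$ of the positive jobs are distinct integers in $[N+1,2N]$.

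Deferring small jobs with $\sigma_j=a$ have size at most $a$ and start at distinct multiples of $a$, none earlier than $(N+1)a$. The only other small job is the $m$th largest, when $a'<a$. In that case $a'\le a/2$, so this job ends by $2Na'+a\le(N+1)a$. Hence deferring small jobs never overlap.

Zero jobs defer to multiples of $a$ beyond $(N+1)a$, at which no small job is in mid-process. If $N\ge m+2$, all jobs defer, and feasibility follows.

If $N=m+1$, we need two positive jobs that do not overlap. We first show that some positive job defers. Let $\kappa$ be the second smallest of the $m+1$ exponents $k_i$, and let $j$ be a positive job maximizing $\xi_{jk_j}2^{-|k_j-\kappa|/2}$. Compute $k_0$ and $\delta$ from the other $m\ge2$ positive jobs. Both $\kappa$ and their exponents lie in $[k_0,k_0+\delta]$. So for each of these jobs $i$,

$$\xi_{jk_j}2^{-|k_j-k_0|/2}\ge2^{-\delta/2}\,\xi_{jk_j}2^{-|k_j-\kappa|/2}\ge2^{-\delta/2}\,\xi_{ik_i}2^{-|k_i-\kappa|/2}\ge2^{-\delta}\xi_{ik_i}.$$

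Thus $j$ satisfies (12).

If the smallest positive job starts at time zero, it ends before $j$ starts. If it defers, it does not overlap the $m$th largest job, whether that job defers or starts at time zero. This proves feasibility.

**Step 5: Cost of the schedule.** We always have $S_j\le(2n_j+2)\sigma_j$.

When $n_j>m$, the multiplier is at most $(2m+4)(n_j-m)$. A union bound over the $m$ largest other jobs gives

$$\mathbb E[S_j;\,n_j>m]\lesssim\sum_k2^{mk}\lambda_k^m\lambda_1\lesssim L(\varepsilon\bar\xi)^{m+1}=L\varepsilon^m.$$

When $n_j=m$, summing over the other positive jobs and their exponents gives

$$\mathbb E[S_j;\,n_j=m]\lesssim\Big(\frac\varepsilon n\Big)^m\sum_I\sum_{(k_i)}2^{-\delta}\prod_{i\in I}\xi_{ik_i}\;\mathbf 1\{(12)\text{ holds}\}. \tag{13}$$

We now average (13) over $\xi$. Given the rows indexed by $I$, a union bound over $k$ shows that (12) has probability $\lesssim2^{\gamma\delta}(\max_i\xi_{ik_i})^{-\gamma}$. Moreover, $\mathbb E[\xi_{ik};\,d_{ik}\le d]\le2^{d+1}$. Splitting according to the largest of the $d_{ik_i}$, we obtain

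$$\mathbb E\Big[\prod_i\xi_{ik_i}\,\big(\max_i\xi_{ik_i}\big)^{-\gamma}\Big]\le m\sum_{d=0}^D2^{-md}\,2^d\,2^{(d+1)(m-1)}\lesssim D.$$

Finally, $\sum_{(k_i)}2^{-(1-\gamma)\delta}\lesssim L$. The average of (13) is therefore $\lesssim\varepsilon^mLD$.

By Markov's inequality, with probability at least $3/4$ over $\xi$, the schedule has expected cost $\lesssim n\varepsilon^mLD$. Fix an array for which this and (11) both hold. The ratio of $J^*$ to the cost of the schedule is then $\gtrsim L^{1/m}D^{m-1-1/m}\gtrsim f_m(n)$. □

### A.5 Proof of Proposition 4.1

We use the notation of Section A.2 with $m=2$. Let $V_u$ be the set of jobs in $A_u$ that have weight at most $u$ and are core at some scale of the window. Then $w(V_u)\le uL^9$.

A pair in $A_u$ with $K_u>0$ either lies in $V_u$ or contains a job $l$ with $w_l>u$. By (3),

$$\sum_iK_u(i,l)\le5\sum_TTq_l(T)\le10\mu_l.$$

Pairs of the second kind thus contribute $\lesssim\sum_lw_l\mu_l$ to the sum in Lemma A.1. For the other pairs, consider the linear program

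$$\mathrm{LP}_u=\min\Big\{\sum_{\{i,l\}\subseteq V_u}K_u(i,l)\,s_{il}\ :\ s_{il}+z_{il}+z_{li}\ge1,\quad\sum_{l\ne i}w_lz_{il}\le8u,\quad s,z\ge0\Big\}.$$

There is one covering constraint for each pair of distinct jobs in $V_u$ and one budget constraint for each job in $V_u$.

**Step 1: A lower bound.** We show that $\sum_uu\,\mathrm{LP}_u\lesssim J^*$. Fix any policy, and let $\tau_u$ be the first time at which its waiting weight is at most $u$. Then $\sum_uu\tau_u\le2\sum_jw_jS_j$, so it suffices to prove $\mathrm{LP}_u\lesssim\mathbb E\tau_u$.

Let $E_{l,T}$ be the event that, at some moment before time $T$, job $l$ is waiting and the waiting weight is at most $2u$. Moments between successive starts at the same instant count. These events increase with $T$, and $\sum_lw_l\mathbf 1\{E_{l,T}\}\le2u$ on every sample path. Each $E_{l,T}$ is determined by the policy's randomization and $(\min\{p_j,T\})_{j\ne l}$.

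For $i\in V_u$, let $\bar T_i$ be the largest scale of the window with $q_i(\bar T_i)>0$, and put

$$\hat z_{il}=\mathbb P(E_{l,\bar T_i}\mid p_i\ge\bar T_i).$$

Then $\sum_lw_l\hat z_{il}\le2u$. If $i$ and $l$ are core at $T$, independence gives

$$\mathbb P(E_{l,T}\mid p_i\ge T,\ p_l\ge T)=\mathbb P(E_{l,T}\mid p_i\ge\bar T_i)\le\hat z_{il}. \tag{14}$$

Suppose $p_i,p_l\ge T$ and $\tau_u<T$, and let $l$ be the later of the two jobs to start. If $l$ has not started before $T$, then $E_{l,T}$ holds. Otherwise both machines are occupied from its start until at least $T$. The waiting weight is then at most $u$ just after that start, and at most $u+w_l\le2u$ just before it. Again $E_{l,T}$ holds.

Call a pair *exposed* if $\hat z_{il},\hat z_{li}\le1/4$. For an exposed pair that is core at $T$, (14) shows that

$$\mathbb P(\tau_u\ge T\mid p_i,p_l\ge T)\ge1/2.$$

By (3) and Markov's inequality, the probability that 20 or more other active jobs have size at least $T$ is at most $1/4$. So with conditional probability at least $1/4$, we have $\tau_u\ge T$ and at most 21 active jobs of size at least $T$. Summing over exposed pairs that are core at $T$,

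$$\sum q_i(T)q_l(T)\le4\tbinom{21}2\,\mathbb P(\tau_u\ge T).$$

Multiplying by $T$ and summing over scales shows that the exposed pairs have total $K_u$-cost $\lesssim\mathbb E\tau_u$. Now set $z_{il}=\mathbf 1\{\hat z_{il}>1/4\}$, and let $s$ indicate the exposed pairs. This solution is feasible, which proves the claim.

**Step 2: Sparse graphs.** Take an optimal solution of $\mathrm{LP}_u$, and let $\mathcal G_u$ be the graph on $V_u$ whose edges are the pairs with $s_{il}<1/3$. The non-edges have total $K_u$-cost at most $3\,\mathrm{LP}_u$.

Every edge has $z_{il}\ge1/3$ or $z_{li}\ge1/3$. The edges can therefore be oriented so that the out-neighbors of each job weigh at most $24u$. Writing $N_u(i)$ for the neighborhood of $i$, we obtain for every set $Q$

$$\sum_{i\in Q}w_i\,w(N_u(i)\cap Q)\le48u\,w(Q). \tag{15}$$

**Step 3: The policy.** Set $\beta=192(9\log_2L+3)$ and $\rho=8\beta$. Let $Q$ be the set of waiting jobs and $W=w(Q)$. Call $j\in Q$ *crowded at level $u$* if $w(N_u(j)\cap Q)>\beta u$.

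By (15) and the bound on $w(V_u)$, the jobs crowded at level $u$ weigh at most $\min\{48W/\beta,\ uL^9\}$. There are none if $u\ge W$. The levels $u\le W/(8L^9)$ account for weight at most $W/4$. At most $9\log_2L+3$ levels remain, and they account for at most $W/4$ more.

Whenever a machine is free, start a waiting job $j$ such that

- $j$ is not crowded at any level, and
- for every level $u<W/\rho$, job $j$ lies in $A_u$ and is not adjacent in $\mathcal G_u$ to the running job, if there is one.

The running job was not crowded when it started, so its waiting neighbors at level $u$ weigh at most $\beta u$. The second condition thus excludes weight at most $2(2+\beta)W/\rho<W/2$. The first excludes at most $W/2$, so a permitted job always exists.

**Step 4: Conclusion.** While the waiting weight exceeds $\rho u$, the running pair lies in $A_u$ and is not an edge of $\mathcal G_u$. By Lemma A.1 and Steps 1 and 2, the expected cost is

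$$\lesssim\rho\Big(J^{\mathrm{loc}}+\sum_uu\,\mathrm{LP}_u\Big)\lesssim(\log\log n)\,J^*.$$

For the running time, computing $b_j$ requires only the scales between $\mu_j$ and $\sum_i\mu_i$. Levels below $\frac12\min_jw_j$ exclude no job. The number of relevant scales and levels is therefore polynomial in the input length, and each level requires one linear program with $O(n^2)$ variables and rational data. □
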